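\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.54cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{ass}[thrm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{rem}[thrm]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\NN}{\operatorname{NN}^{\sigma}}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dstep}{d_{\mathrm{Step\,1}}}
\newcommand{\MM}{\mathcal{M}}

\title{A Short Proof of Universal Approximation\\ for Piecewise Continuous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kratsios and Zamanlooy showed that their discontinuous deep neural model, the PCNN, approximates every piecewise continuous function using subnetworks of bounded width. Their proof combines the Kidger--Lyons theorem on deep narrow networks with an approximation theorem for compact sets. We give a short proof, with the same activation functions and width bounds, that uses only calculus and the Weierstrass theorem. One commutator identity yields the Kidger--Lyons theorem for all activations at once, without the shallow universal approximation theorem and without a separate construction for polynomial activations. A cutoff then removes the need to approximate any compact set by a network. A few further lines give the stronger statement in which the parts of the target are prescribed.
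\end{abstract}

\noindent\textbf{Keywords:} Piecewise Continuous Functions, Universal Approximation, Deep Narrow Networks, Deep Zero-Sets, Commutators.\\
\textbf{MSC:} 68T07, 41A30, 41A63.

\section{Introduction}

The approximation theory of feedforward neural networks (FFNNs) began with wide networks having one hidden layer \cite{Cybenko,Hornik}. For a continuous activation function, these are universal exactly when the activation is not a polynomial \cite{LLPS}. Depth can take the place of width. Gripenberg \cite{Gripenberg} proved this under a local $C^2$ hypothesis, and Hanin and Sellke \cite{HS} proved it for the ReLU. Kidger and Lyons \cite{KL} showed that width $d+m+2$ suffices for maps from $\rr^d$ to $\rr^m$, for every continuous non-affine activation with a continuous non-zero derivative at some point.

These results concern continuous targets. Kratsios and Zamanlooy \cite{KZ} consider instead \emph{piecewise continuous} functions
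\begin{equation}\label{eq_pc}
f=\sum_{n=1}^N f_nI_{K_n},
\end{equation}
with continuous \emph{sub-patterns} $f_n$ and compact \emph{parts} $K_n$. Their model, the PCNN, has one FFNN for each sub-pattern and a thresholded FFNN for the parts. Their main result \cite[Theorem 3.2.1]{KZ} says that PCNNs built from narrow FFNNs approximate every such $f$ in the \emph{piecewise divergence}, which we recall below.

The proof in \cite{KZ}, which is the only one we know of, has two ingredients. The first is the Kidger--Lyons theorem, quoted in the quantitative form of \cite{KP}. The second, deduced from the first, is that zero-sets of thresholded networks approximate compact sets in the Hausdorff distance. Most of the work lies in the first ingredient, whose proof in \cite{KL} has two branches. A non-polynomial activation is handled by rearranging a shallow network supplied by the classical theorem. A polynomial activation is reduced to the square function. To stay within the width bound, one then approximates reciprocals by networks of width two, and rewrites a polynomial as a nested expression in quotients of monomials \cite[Section 4.2]{KL}. A similar division into cases appears in the complex-valued theory \cite{GJM}, while the elementary proofs in \cite{PW} treat analytic and polynomial activations.

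We replace both branches by one observation. Consider the four updates
\begin{equation}\label{eq_program}
y_1\leftarrow y_1-x_iy_2,\qquad
y_2\leftarrow y_2+p(x),\qquad
y_1\leftarrow y_1+x_iy_2,\qquad
y_2\leftarrow y_2-p(x).
\end{equation}
Together they add $x_ip(x)$ to $y_1$ and restore $y_2$, whatever its initial value was. The output coordinates of a network can therefore serve as each other's workspace, and raising the degree of a monomial costs no width. The second ingredient turns out to be unnecessary: every function \eqref{eq_pc} can be rewritten, with the same number of parts, so that each part is Hausdorff-close to the whole input space.

The identity \eqref{eq_program} is due to Ben-Or and Cleve \cite{BC}, who built on Barrington's work \cite{Barrington} and used it to evaluate algebraic formulas with three registers. Its infinitesimal analogue, generating polynomial vector fields by Lie brackets, has been applied to residual networks \cite{CLT,CD}. We also borrow three standard devices: storing a number in a neuron by linearizing the activation \cite{KL}, mollifying the activation \cite{LLPS}, and obtaining products from second differences \cite{LTR,KL}. Our contributions are the use of \eqref{eq_program} to reach the Kidger--Lyons width in a single argument, and the rewriting of the parts.

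\subsubsection*{Organization of Paper}
Section~\ref{s_prelim} gives the definitions and Section~\ref{s_main} states the results. The entire proof of the main theorem is in Appendices~\ref{a_support} and~\ref{a_main}. Appendix~\ref{a_parts} treats prescribed parts, and Appendix~\ref{a_remarks} justifies a side remark about the divergence.

\section{Preliminaries}\label{s_prelim}

Throughout, $X\subset\rr^d$ is non-empty and compact, $I_K$ is the indicator function of $K$, and $\|g\|_\infty\triangleq\sup_{x\in X}\|g(x)\|$, where $\|\cdot\|$ is the Euclidean norm. The one approximation result we quote is the \emph{Weierstrass theorem}: every continuous real function on $X$ is a uniform limit of polynomials \cite[Theorem 7.32]{Rudin}.

For continuous maps defined on a whole Euclidean space, limits and closures refer to uniform convergence on compact sets. Composition respects these limits. Indeed, let $A_r\to A$ and $B_r\to B$. The $B_r$ map a given compact set into one closed ball, on which $A$ is uniformly continuous and $A_r\to A$ uniformly. Hence $A_r\circ B_r\to A\circ B$.

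\subsection{Networks and the PCNN Model}

Fix $\sigma\in C(\rr)$, acting on vectors componentwise. The set $\NN_{d,m}$ of FFNNs from $\rr^d$ to $\rr^m$ consists of the maps
\[
W_{J+1}\circ\sigma\circ W_J\circ\dots\circ\sigma\circ W_1,\qquad J\geq1,\quad W_1,\dots,W_{J+1}\text{ affine}.
\]
The \emph{width} is the largest output dimension of $W_1,\dots,W_J$. Adjacent affine maps can be merged, so the FFNNs of width at most $w$ are closed under composition with each other and with affine maps.

\begin{defn}[PCNN]\label{defn_pcnn}
Fix $0<\gamma<1$ and $\theta\in\{0,1\}$, and let $\sigma_{\mathrm{sigmoid}}(s)\triangleq e^s/(1+e^s)$. Given $\hat f_1,\dots,\hat f_N\in\NN_{d,D}$ and a \emph{classifier} $\hat c\in\NN_{d,N}$, the associated PCNN is $\hat f=\sum_{n=1}^N\hat f_nI_{\hat K_n}$, with \emph{deep zero-sets}
\[
\hat K_n\triangleq\big\{x\in X:\ I_{(\gamma,1]}\circ\sigma_{\mathrm{sigmoid}}(\hat c(x)_n)=\theta\big\}.
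\]
\end{defn}

Put $\beta\triangleq\log(\gamma/(1-\gamma))$. Then $\hat K_n=\{x\in X:\hat c(x)_n\leq\beta\}$ if $\theta=0$, and $\hat K_n=\{x\in X:\hat c(x)_n>\beta\}$ if $\theta=1$. We keep both conventions because both occur in \cite{KZ}. Definition 2.1 there has $\theta=1$, the training algorithm uses closed sublevel sets, and the statement of the main theorem does not specify the value.

\subsection{Piecewise Continuous Functions and Their Divergence}

The definitions here are those of \cite[Sections 2.2 and 3.2.1]{KZ}. Let $\Comp(X)$ be the family of non-empty compact subsets of $X$. The \emph{Hausdorff distance} between non-empty sets $A,B\subseteq X$ is
\[
d_H(A,B)\triangleq\max\Big\{\sup_{a\in A}\dist(a,B),\ \sup_{b\in B}\dist(b,A)\Big\}.
\]
A \emph{representation} of $f:X\to\rr^D$ is a list $F=((f_n,K_n))_{n=1}^N$, with $N\geq1$, $f_n\in C(X,\rr^D)$ and $K_n\in\Comp(X)$, for which \eqref{eq_pc} holds. The parts may overlap. We write $\#F\triangleq N$, and we let $N(f)$ be the least length of a representation of $f$. The functions with $N(f)<\infty$ form $PC(X,\rr^D)$. For $G=((g_n,L_n))_{n=1}^N$, set
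\[
\dstep(F,G)\triangleq\max_{n\leq N}\max\big\{\|f_n-g_n\|_\infty,\ d_H(K_n,L_n)\big\},
\]
and set $\dstep(F,G)\triangleq\infty$ for lists of different lengths.

\begin{defn}[Piecewise Divergence]
With $F$ and $G$ ranging over the representations of $f$ and of $g$,
\begin{equation}\label{eq_div}
D_{PC}(f|g)\triangleq\inf_{F,G}\Big(\dstep(F,G)+|\#F-N(f)|+|\#G-N(f)|\Big).
\end{equation}
\end{defn}

In \cite{KZ}, functions at mutual divergence zero are identified. We work with the functions themselves, so our results apply to every representative of a class.

\section{Main Results}\label{s_main}

\subsection{Universal Approximation by PCNNs}

We use the following form of the Kidger--Lyons condition, which also appears in \cite{KP}. It is implied by \cite[Assumption 3.2.1]{KZ}, which additionally asks that $\sigma'$ be continuous at $s_0$.

\begin{ass}\label{ass}
The function $\sigma$ is continuous and non-affine, and it has a non-zero derivative at some $s_0\in\rr$.
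\end{ass}

The main theorem of \cite{KZ} is the case $X=[0,1]^d$ of the next statement.

\begin{thrm}[Universality of PCNNs]\label{thrm_main}
Let $\sigma$ satisfy Assumption~\ref{ass}. Fix $f\in PC(X,\rr^D)$, $0<\gamma<1$, $\theta\in\{0,1\}$ and $\epsilon>0$, and put $N\triangleq N(f)$. There are $\hat f_1,\dots,\hat f_N\in\NN_{d,D}$ of width at most $d+D+2$, and $\hat c\in\NN_{d,N}$ of width at most $d+N+2$, such that the associated PCNN $\hat f$ lies in $PC(X,\rr^D)$, has the representation $\hat F\triangleq((\hat f_n,\hat K_n))_{n=1}^N$, and satisfies
\[
D_{PC}(f|\hat f)<\epsilon.
\]
This bound holds even if $G$ is fixed to be $\hat F$ in \eqref{eq_div}.
\end{thrm}

The substance of the proof is the theorem of Kidger and Lyons \cite[Theorem 3.2]{KL}, which we derive from \eqref{eq_program} in the following form.

\begin{thrm}[Universality of Deep Narrow Networks]\label{thrm_narrow}
Let $\sigma$ satisfy Assumption~\ref{ass}. For every $g\in C(X,\rr^m)$ and $\delta>0$, there is $\hat g\in\NN_{d,m}$ of width at most $d+\max\{m,2\}+1\leq d+m+2$ with $\|g-\hat g\|_\infty<\delta$.
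\end{thrm}

\subsection{Prescribing the Parts}

To pass from Theorem~\ref{thrm_narrow} to Theorem~\ref{thrm_main}, we choose a convenient representation of $f$, for which a constant classifier suffices. One may instead want to approximate a representation given in advance, as the proof in \cite{KZ} does. This also follows directly from Theorem~\ref{thrm_narrow}, by the idea in \cite{KZ} of thresholding distance functions.

\begin{prop}[Approximation of a Given Representation]\label{prop_parts}
In the setting of Theorem~\ref{thrm_main}, let $((f_n,K_n))_{n=1}^N$ be a representation of $f$, now of any length $N$. There is a PCNN with the same width bounds such that, for every $n\leq N$,
\[
\|f_n-\hat f_n\|_\infty<\epsilon,\qquad K_n\subseteq\hat K_n,\qquad d_H(K_n,\hat K_n)<\epsilon.
\]
If $\theta=0$, the sets $\hat K_n$ are compact.
\end{prop}

\begin{rem}[What the Divergence Detects]\label{rem_div}
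The approximants in our proof of Theorem~\ref{thrm_main} are continuous. In fact, the lower bound $D_{PC}(f|\hat f)\geq1$, asserted in \cite[Proposition 3.2.2]{KZ} for all FFNNs $\hat f$ when $N(f)>1$, fails for the divergence \eqref{eq_div} defined there. Replacing the last term of \eqref{eq_div} by $|\#G-N(g)|$ would restore that bound, but it would make Theorem~\ref{thrm_main} false. Appendix~\ref{a_remarks} verifies these claims. None of our other results depends on them.
\end{rem}

\section{Conclusion}

The universality of PCNNs follows from a second difference, a commutator and a cutoff, together with the Weierstrass theorem. The argument is the same for every admissible activation function and keeps the original width bounds. Like the theorem it proves, it is qualitative; we have not addressed the separate depth estimates in \cite{KZ,KP}.

\appendix

\section{Proofs of Supporting Results}\label{a_support}

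\begin{lem}[Products]\label{lem_product}
Let $\sigma\in C(\rr)$ be non-affine, and let $V\subseteq C(\rr^2)$ be the closed linear span of the functions $\sigma\circ\ell$ with $\ell:\rr^2\to\rr$ affine. Then $V$ contains $(s,t)\mapsto st$.
\end{lem}

\begin{proof}
The function $\sigma$ is a pointwise limit of its mollifications, and a pointwise limit of affine functions is affine. So there are $\varphi\in C_c^\infty(\rr)$ and $b\in\rr$ such that the smooth function $\tau\triangleq\sigma*\varphi$ has $\tau''(b)\neq0$. Since $\sigma$ is uniformly continuous on compact sets, the Riemann sums of $\tau\circ\ell=\int\sigma(\ell-r)\varphi(r)\,dr$ converge uniformly on compact sets. Thus $\tau\circ\ell\in V$ for every affine $\ell$, and $V$ contains
\[
\frac{\tau(b+hs+ht)-\tau(b+hs)-\tau(b+ht)+\tau(b)}{h^2}
=st\int_0^1\!\!\int_0^1\tau''(b+\lambda hs+\mu ht)\,d\lambda\,d\mu
\]
for each $h>0$. As $h\to0$, this converges to $\tau''(b)\,st$.
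\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm_narrow}]
We may assume $m\geq2$: if $m=1$, append a zero coordinate to $g$ and discard it at the end. Let $\MM$ be the closure of the set of FFNNs from $\rr^{d+m}$ to itself of width at most $d+m+1$. By Section~\ref{s_prelim}, $\MM$ is closed under composition. For $u\in C(\rr^{d+m})$ and $j\leq m$, define
\[
S_j[u](x,y)\triangleq\big(x,\ y+u(x,y)e_j\big),\qquad (x,y)\in\rr^d\times\rr^m,
\]
where $e_j$ is the $j$th standard basis vector of $\rr^m$.

\smallskip\noindent
\emph{Step 1: $S_j[a\,\sigma\circ\ell]\in\MM$ for all $a\in\rr$ and all affine $\ell:\rr^{d+m}\to\rr$.}
By the definition of the derivative,
\[
\iota_h(s)\triangleq\frac{\sigma(s_0+hs)-\sigma(s_0)}{h\,\sigma'(s_0)}\longrightarrow s\qquad(h\to0),
\]
uniformly for bounded $s$. Apply $\iota_h$ componentwise. The map $(x,y)\mapsto\big(\iota_h(x),\ \iota_h(y)+a\,\sigma(\ell(x,y))e_j\big)$ is an FFNN with one hidden layer of $d+m+1$ neurons, and it converges to $S_j[a\,\sigma\circ\ell]$.

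\smallskip\noindent
\emph{Step 2: $S_j[\pm x_iy_k]\in\MM$ for $i\leq d$ and $k\neq j$.}
By Lemma~\ref{lem_product}, $\pm x_iy_k$ is a limit of finite sums of functions $a\,\sigma(\ell(x_i,y_k))$. These functions do not depend on $y_j$, and for such functions $S_j[u+v]=S_j[u]\circ S_j[v]$. The claim follows from Step 1, as $\MM$ is closed.

\smallskip\noindent
\emph{Step 3: $S_j[p]\in\MM$ for every $j$ and every monomial $p=a\,x_1^{\alpha_1}\cdots x_d^{\alpha_d}$ with $a\in\rr$.}
We use induction on the degree, for all $j$ and $a$ together. Degree zero is Step 1, with $\ell$ a constant at which $\sigma$ does not vanish. For the inductive step, choose $k\neq j$ and observe that
\[
S_j[x_ip]=S_k[-p]\circ S_j[x_iy_k]\circ S_k[p]\circ S_j[-x_iy_k].
\]
Indeed, the right-hand side restores $y_k$, adds $-x_iy_k+x_i(y_k+p)=x_ip$ to $y_j$, and changes nothing else. Its four factors lie in $\MM$ by Step 2 and the induction hypothesis.

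\smallskip
Finally, the Weierstrass theorem gives a polynomial map $P:\rr^d\to\rr^m$ with $\|g-P\|_\infty<\delta/2$. Composing one map from Step 3 for each monomial of each coordinate of $P$ shows that $(x,y)\mapsto(x,y+P(x))$ lies in $\MM$. Choose an FFNN $\Phi$ of width at most $d+m+1$ that is within $\delta/2$ of this map on $X\times\{0\}$, and let $\hat g(x)$ be the last $m$ coordinates of $\Phi(x,0)$.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thrm_main}}\label{a_main}

\begin{proof}
Take a representation $((f_n,K_n))_{n=1}^N$ of $f$ with $N=N(f)$. Put $\delta\triangleq\epsilon/2$ and $\rho_n\triangleq\dist(\cdot,K_n)$, and define
\[
g_n\triangleq\max\{0,\,1-\rho_n/\delta\}\,f_n,\qquad
L_n\triangleq K_n\cup\{x\in X:\rho_n(x)\geq\delta\}.
\]
Then $g_n$ is continuous and $L_n\in\Comp(X)$. Since $g_n=f_n$ on $K_n$ and $g_n=0$ on $L_n\setminus K_n$, the list $F\triangleq((g_n,L_n))_{n=1}^N$ also represents $f$. Every point of $X\setminus L_n$ is within $\delta$ of $K_n\subseteq L_n$, so $d_H(L_n,X)\leq\delta$.

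Let $\hat c$ be the constant map $(\beta+\theta,\dots,\beta+\theta)$, which is an FFNN of width one. Then $\hat K_n=X$ for all $n$. Theorem~\ref{thrm_narrow} gives $\hat f_n$ of width at most $d+D+2$ with $\|g_n-\hat f_n\|_\infty<\delta$. The list $\hat F=((\hat f_n,X))_{n=1}^N$ represents $\hat f$, so $\hat f\in PC(X,\rr^D)$. As $\#F=\#\hat F=N(f)$, both penalties in \eqref{eq_div} vanish, and
\[
D_{PC}(f|\hat f)\leq\dstep(F,\hat F)\leq\delta<\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop_parts}}\label{a_parts}

\begin{proof}
Put $\delta\triangleq\epsilon/3$ and $\rho_n\triangleq\dist(\cdot,K_n)$. Theorem~\ref{thrm_narrow} gives FFNNs $\hat f_n$ and $c$ of the required widths that approximate $f_n$ and $(\beta-\delta+\rho_n)_{n=1}^N$, respectively, with error less than $\delta$. Thus $\rho_n-2\delta<c_n-\beta<\rho_n$ on $X$, and, as subsets of $X$,
\[
K_n\subseteq\{c_n<\beta\}\subseteq\{c_n\leq\beta\}\subseteq\{\rho_n<2\delta\}.
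\]
Both middle sets are therefore within Hausdorff distance $2\delta<\epsilon$ of $K_n$. If $\theta=0$, take $\hat c\triangleq c$, so that $\hat K_n$ is the compact set $\{c_n\leq\beta\}$. If $\theta=1$, take $\hat c_n\triangleq2\beta-c_n$, so that $\hat K_n=\{c_n<\beta\}$.
\end{proof}

\section{Verification of Remark~\ref{rem_div}}\label{a_remarks}

Both examples below have $X=[0,1]$ and $D=1$.

\paragraph{The lower bound fails for \eqref{eq_div}.}
The function $f=I_{[0,1]}+I_{[1/3,1/2]}$ is discontinuous and nowhere zero, so $N(f)=2$. Apply the construction of Appendix~\ref{a_main} to $((1,X),(1,[1/3,1/2]))$. Here $g_1=1$, so we may take $\hat f_1=1$. Then $\hat f=1+\hat f_2$ is an FFNN with $D_{PC}(f|\hat f)<\epsilon$.

\paragraph{Theorem~\ref{thrm_main} fails for the modified divergence.}
By the triangle inequality, the modified divergence is at least $|N(f)-N(g)|$. This gives the lower bound for FFNNs, since they have $N(g)=1$. Now let
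\[
f\triangleq\sum_{n=1}^9nI_{K_n},\qquad K_n\triangleq\{0\}\cup\{1/(9k+n):k=0,1,2,\dots\}.
\]
Each of $1,\dots,9$ is a cluster value of $f$ at $0$. For any representation of length $N$, every cluster value at $0$ is one of the at most $2^N$ subset sums of $f_1(0),\dots,f_N(0)$. Hence $N(f)\geq4$.

Let $g$ be any PCNN with ReLU activation. It is affine between consecutive points of a finite set $T\subset X$ containing $0$ and $1$. Choose $r>0$ so that the intervals $[t-r,t+r]$, $t\in T$, are disjoint. Put $A\triangleq X\cap\bigcup_{t\in T}[t-r,t]$ and $B\triangleq X\cap\bigcup_{t\in T}[t,t+r]$. Choose $u,v\in C(\rr)$ that vanish at all the points $t\pm r$ and satisfy
\[
u(t)=g(t)-g(t+),\qquad v(t)=g(t)-g(t-)\qquad(t\in T),
\]
where $g(0-)\triangleq g(0)$ and $g(1+)\triangleq g(1)$. At each $t\in T$, the value and the one-sided limits of $g-uI_A-vI_B$ all equal $g(t-)+g(t+)-g(t)$. This function is therefore continuous on $X$, and so $N(g)\leq3$. The modified divergence from $f$ to every ReLU PCNN is thus at least $1$.

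\end{document}
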